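# Constant Dynamic Regret in Monotone Games without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast convergence of learning in games is usually derived from gradient-variation bounds, which rest on global or generalized smoothness. We show that in finite dimension no smoothness is needed. For every Lipschitz monotone game, including every Lipschitz convex-concave min-max game, we give deterministic uncoupled dynamics that use one subgradient per player per round and whose equilibrium gaps have a finite sum over all time. The bound depends only on the number of players, the dimension, the Lipschitz constant and the diameter. Every player therefore has *constant dynamic regret*, where the best earlier bound is $O(\log T)$ and requires smoothness. The same dynamics converge in the last iterate at rate $\tilde O(1/t)$. We prove that this is optimal for deterministic methods up to logarithmic factors, already in dimension five. The key fact is that an anchored proximal trajectory has summable second differences even when the subgradients are discontinuous, so optimistic predictions along it are accurate. As applications, we obtain horizon-free regret $O(\sqrt d\log d)$ in min-max games, against a lower bound of $\Omega(\sqrt d)$, and a variant that also has $O(\sqrt T)$ regret against arbitrary opponents.

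## 1 Introduction

We study repeated play of an $N$-player convex game. In round $t$, player $i$ picks $z_{t,i}$ from a compact convex set $\mathcal X_i$ of dimension at most $d$ and incurs the loss $f_i(z_t)$. She then sees one subgradient of her own loss with respect to her own action. She never sees the actions or losses of the others, so the dynamics are *uncoupled*. The distance of a profile $u$ from Nash equilibrium is measured by
$$\mathrm{Gap}(u)=\sum_{i=1}^N\Big(f_i(u)-\min_{x\in\mathcal X_i}f_i(x,u_{-i})\Big),$$
which is the duality gap in a min-max game. The static and dynamic regrets of player $i$ are
$$\mathrm{Reg}_{T,i}=\max_{x\in\mathcal X_i}\sum_{t=1}^T\big(f_i(z_t)-f_i(x,z_{t,-i})\big),\qquad \mathrm{DReg}_{T,i}=\sum_{t=1}^T\max_{x\in\mathcal X_i}\big(f_i(z_t)-f_i(x,z_{t,-i})\big).$$
They satisfy $\mathrm{Reg}_{T,i}\le \mathrm{DReg}_{T,i}\le\sum_{t\le T}\mathrm{Gap}(z_t)$.

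For Lipschitz losses, online gradient descent has static regret $O(\sqrt T)$ [Zinkevich, 2003]. In smooth games, optimistic methods do much better, because their regret scales with the variation of the gradients [Chiang et al., 2012; Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015]. For smooth monotone games, Cai and Zheng [2023] obtain $\mathrm{Gap}(z_t)=O(1/t)$ and hence dynamic regret $O(\log T)$.

Xie, Zhao and Zhou [2024] ask how far smoothness can be relaxed. They observe that it is only used along the trajectory, and they obtain an $O(1/T)$ rate for averaged play in min-max games under generalized smoothness. They also restate an argument of Yang et al. [2014] that first-order methods need some smoothness. That argument uses a dimension larger than the number of queries, so it does not apply to a fixed game played for a long time. This leaves a basic question: *does fast uncoupled learning in a finite-dimensional game need any smoothness at all?*

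We show that in monotone games it does not. With Lipschitz constant $G$ and diameter $D$, our dynamics satisfy
$$\sum_{t=1}^{\infty}\mathrm{Gap}(z_t)\le (CNd)^N\,GD\qquad\text{and}\qquad \mathrm{Gap}(z_t)=\tilde O(1/t)\ \text{ for every }t,$$
where $C$ is an absolute constant. For min-max games the first bound is $O(d^2GD)$. To our knowledge, no horizon-free bound on the total gap was known for general monotone games, even with smoothness and a central controller.

| Method | Games | Regret in self-play | Last iterate |
|---|---|---|---|
| Online gradient descent | Lipschitz convex | $O(\sqrt T)$, static | — |
| Xie et al. [2024] | generalized smooth min-max | $O(1)$, sum of static regrets | — |
| Cai and Zheng [2023] | smooth monotone | $O(\log T)$, dynamic | $O(1/t)$ |
| Theorem 3 | Lipschitz monotone | $O(1)$, dynamic | $\tilde O(1/t)$ |

The first three rows are dimension-free, which is impossible in our setting (Theorem 4). Our constant is polynomial in the dimension for a fixed number of players, and exponential in the number of players.

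The proof derives regularity of the *trajectory* from monotonicity alone. The players follow an anchored proximal sequence and predict its next point by linear extrapolation. We show that the prediction errors are summable with polynomial slack. A new uncoupled solver then corrects each prediction in polylogarithmically many rounds, without straying much farther than the unknown prediction error.

Section 2 gives the setup and the variation bound. Section 3 develops the solver, the main theorem and the lower bounds. Section 4 contains the applications. Appendix A discusses related work, and Appendices B–E contain all proofs.

## 2 Trajectory Variation without Smoothness

### 2.1 Problem Setup: Monotone Games and Assumptions

All norms are Euclidean, and $\mathcal Z=\prod_i\mathcal X_i$.

**Assumption 1 (bounded domain).** Each $\mathcal X_i\subset\mathbb R^{d_i}$, with $1\le d_i\le d$, is compact and convex, has nonempty interior, and contains the origin. The diameter of $\mathcal Z$ is at most $D$.

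**Assumption 2 (Lipschitz monotone game).** Each $f_i$ is $G$-Lipschitz on $\mathcal Z$ and convex in the action of player $i$. At the profile $u$, player $i$ observes a subgradient $F_i(u)$ of $f_i(\cdot,u_{-i})$ at $u_i$. The map $F=(F_1,\dots,F_N)$ satisfies $\|F(u)\|\le G$ and $\langle F(u)-F(u'),u-u'\rangle\ge0$ for all $u,u'\in\mathcal Z$.

The map $F$ is fixed, but it need not be continuous. Every Lipschitz convex-concave min-max game qualifies, with any fixed bounded choice of subgradients. So do networks of such games, games with a Lipschitz convex potential whose subgradient is the feedback, and smooth monotone games with added nonsmooth convex private costs.

Player $i$ knows $\mathcal X_i$, her index $i$, the round number, and $N,d,G,D$. We count rounds rather than arithmetic, so players may compute centroids and solve convex programs exactly. Ties are broken by fixed deterministic rules. Except where $G$ or $D$ is displayed, we rescale so that $G=D=1$. The letter $C$ denotes absolute constants that may change from line to line.

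### 2.2 Algorithmic Framework

Since $F$ may jump, we first fill in its jumps. For $q\in\mathcal Z$ define
$$A(q)=\{a:\ \langle F(u)-a,\,u-q\rangle\ge0\ \text{ for all }u\in\mathcal Z\},\tag{1}$$
and let $A(q)=\emptyset$ outside $\mathcal Z$.

**Lemma 1.** *The operator $A$ is maximal monotone. If $a\in A(q)$, then each $a_i$ is a subgradient of $f_i(\cdot,q_{-i})$ at $q_i$, and $\mathrm{Gap}(q)\le\|a\|$. The function $\mathrm{Gap}$ is $2N$-Lipschitz.*

For $k\ge1$ and $u\in\mathcal Z$, let $\mathcal P_k(u)$ be the point $q$ satisfying
$$-k^{-6}\Big(q-u+\frac8k\,q\Big)\in A(q).\tag{2}$$
This is a proximal step with a long step size and a weak pull toward the origin. With $\sigma_k=k^{-6}(1+8/k)$, we have $\mathcal P_k(u)=(I+\sigma_k^{-1}A)^{-1}\big(\tfrac{k}{k+8}u\big)$. By Minty's theorem (Lemma 5) and Lemma 1, this point is well defined, and
$$\|\mathcal P_k(u)-\mathcal P_k(u')\|\le\tfrac{k}{k+8}\|u-u'\|,\qquad \mathrm{Gap}(\mathcal P_k(u))\le9k^{-6}.\tag{3}$$

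### 2.3 Variation Bound for the Anchored Trajectory

Fix a starting index $k_0\ge1$, which equals $1$ except in Section 4.1. The *ideal trajectory* is given by $q_{k_0-2}=q_{k_0-1}=0$ and $q_k=\mathcal P_k(q_{k-1})$ for $k\ge k_0$. Linear extrapolation predicts $q_k$ with error
$$\omega_k=\|q_k-2q_{k-1}+q_{k-2}\|.$$
By (2), each displacement $q_k-q_{k-1}$ is a rescaled subgradient plus the anchoring term. Thus $\sum_k\omega_k^2$ plays the role of the gradient variation.

**Theorem 1.** *Suppose $\|q_{k_0}\|\le1/k_0$, which is automatic for $k_0=1$. Then for all $k,K\ge k_0$,*
$$\|q_k-q_{k-1}\|\le\frac{56}{k},\qquad \omega_k\le\frac{168}{k},\qquad \sum_{l>K}\omega_l^2\le\Big(\frac{80}{K}\Big)^2 .$$
*In particular, $\sum_{K<l\le2K}\omega_l\le80/\sqrt K$.*

Between steps $K$ and $2K$, the bound on the distance traveled is a constant, but the total prediction error is only $O(K^{-1/2})$. This slack will absorb all logarithmic overheads.

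## 3 Uncoupled Learning without Smoothness

The players cannot evaluate $\mathcal P_k$ directly. They must find it by playing, and every round of that search contributes to the total gap.

### 3.1 Reviewing Related Work and Techniques

A central controller can solve a monotone problem to accuracy $\varepsilon$ with a number of cutting-plane queries logarithmic in $1/\varepsilon$. The answer is a weighted average of the queries, with weights given by an *accuracy certificate* [Nemirovski et al., 2010]. The queries themselves may be far from equilibrium. Moreover, both the queries and the weights depend on the subgradients of all players.

Recent work on the cutting-plane game [Cai et al., 2026; Gupta et al., 2026] gives a central controller a horizon-free bound on $\sum_t\langle F(z_t),z_t-z_\star\rangle$, where $z_\star$ is a solution. For one player this bounds the total gap. For two players it does not: in the game $xy$ on $[-1,1]^2$, every term of this sum is zero, whatever is played.

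### 3.2 Key Challenges and Main Ideas

The first challenge is that the players cannot exchange certificate weights. We therefore fix the weights *in advance*, as a slowly decreasing geometric sequence. A player who wants some distribution over her past queries realizes it by choosing which query to repeat at each weight. With the weights known to everyone, the searches of different players can be nested.

The second challenge is that the search radius must match the prediction error, which nobody observes. The worst-case radius $O(1/k)$ is not summable. We let a player enlarge her radius only when the computed point lies outside the inner half of her current ball. She then jumps to a value set by the common clock. Monotonicity shows that all enlargements stop once this value passes about twice the true error.

### 3.3 A New Radius-Adaptive Local Solver

**Lemma 2 (certificates with fixed weights).** *Let $\theta\in(0,1)$ and $n=2\lceil3d\ln(30/\theta)\rceil$. There is a probability vector $w\in\mathbb R^n$, depending only on $d$ and $\theta$, with the following property. Let $\mathcal K$ be a convex body of dimension at most $d$ and diameter at most $1$, and let $h$ be any vector field on $\mathcal K$ with $\|h\|\le10$. A deterministic procedure queries $h$ at points $c_1,\dots,c_n\in\mathcal K$ such that*
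$$\max_{x\in\mathcal K}\ \sum_{j=1}^n w_j\langle h(c_j),c_j-x\rangle\le\theta .$$

Nesting this procedure, with player 1 moving most slowly and player $N$ most quickly, gives the following lemma.

**Lemma 3 (nested solver).** *Let $\mathcal K_i\subseteq\mathcal X_i$ be a convex body known to player $i$. Let $H$ be a fixed vector field on $\mathcal Z$ with $\|H\|\le10$, and suppose player $i$ observes its block $H_i$ at the played profile. There is a deterministic uncoupled procedure* Solve *that plays $n^N$ profiles $u^s\in\prod_i\mathcal K_i$ such that, for every $i$,*
$$R_i(x):=\sum_sW_s\langle H_i(u^s),u_i^s-x\rangle\le\theta\qquad\text{for all }x\in\mathcal K_i.\tag{4}$$
*The probability vector $W$ depends only on $N,d,\theta$. Hence each player can compute her block of the output $\bar u=\sum_sW_su^s$.*

We apply Solve to fields $H(u)=F(u)+\sigma(u-c)$, where player $i$ knows $\sigma$ and $c_i$.

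> **Algorithm 1: Locate**
>
> **Input:** a field $H$, a prediction $p\in\mathcal Z$, and an accuracy $\varepsilon\in(0,1]$.
>
> 1. Set $\theta=\varepsilon^4/(2N^2)$ and $J=\lceil\log_2(4/\varepsilon)\rceil$. Each player sets her radius to $\rho_i=\varepsilon$.
> 2. For each level $j=1,\dots,J$, repeat the following $N+1$ times.
>    - Run Solve with $\mathcal K_i=\{x\in\mathcal X_i:\|x-p_i\|\le\rho_i\}$ and obtain $\bar u$.
>    - Player $i$ is *content* if $\|\bar u_i-p_i\|\le\rho_i/2$. Otherwise she sets $\rho_i=2^j\varepsilon$.
> 3. Output the last $\bar u$.

**Theorem 2.** *Let $H(u)=F(u)+\sigma(u-c)$ with $\sigma\ge\varepsilon$ and $\|H\|\le10$. Put $q^\circ=(I+\sigma^{-1}A)^{-1}(c)$ and $\delta=\|p-q^\circ\|$. Algorithm 1 takes $(N+1)Jn^N$ rounds and outputs a point within $\varepsilon$ of $q^\circ$. Every profile it plays is within $5\sqrt N(\delta+\varepsilon)$ of $q^\circ$.*

### 3.4 Overall Algorithm and Regret Guarantees

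> **Algorithm 2: Optimistic Anchored Proximal Dynamics**
>
> Set $\hat q_{k_0-2}=\hat q_{k_0-1}=0$. For steps $k=k_0,k_0+1,\dots$:
>
> 1. Predict $p_k=\Pi_{\mathcal Z}[2\hat q_{k-1}-\hat q_{k-2}]$, where $\Pi_{\mathcal Z}$ is the Euclidean projection.
> 2. Set $H(u)=F(u)+\sigma_k\big(u-\tfrac{k}{k+8}\hat q_{k-1}\big)$ and $\varepsilon_k=(k+3)^{-6}$.
> 3. Let $\hat q_k$ be the output of Locate with input $(H,p_k,\varepsilon_k)$.

Every operation splits across players, so the dynamics are uncoupled. They do not use the horizon.

**Theorem 3.** *Under Assumptions 1–2, Algorithm 2 with $k_0=1$ satisfies*
$$\sum_{t=1}^\infty\mathrm{Gap}(z_t)\le(CNd)^N\,GD,\qquad \mathrm{Gap}(z_t)\le(Cd)^N\,GD\,\frac{\ln^{N+1}(2Nt)}{t}\quad\text{for all }t\ge1 .$$
*Both bounds cover all rounds, including those spent inside* Solve. *In particular, $\mathrm{DReg}_{T,i}\le(CNd)^NGD$ for every player $i$ and every $T$.*

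The next theorem shows that the constant must depend on the dimension and that the last-iterate rate is nearly optimal. Both parts hold for a single player, so they also constrain a central controller.

**Theorem 4.** *Consider any deterministic method with subgradient feedback and $N=1$.*

*(a) On a $d$-dimensional ball, some instance has $\mathrm{Reg}_{T,1}\ge GD\sqrt d/2$ for all $T\ge d$.*

*(b) Let the domain be $[0,1]\times\mathbb B^4$, where $\mathbb B^4$ is the unit ball of $\mathbb R^4$. If $\mathrm{Gap}(z_t)\le\tau_t$ for all $t$ on every instance with $G=2$, then $\sum_t\tau_t=\infty$.*

Part (b) excludes, for example, the rate $O(1/(t\ln^2t))$. Thus the first bound of Theorem 3 cannot be obtained by summing any uniform last-iterate rate. Each game has a bounded total gap, but different games have their bad rounds at different times.

## 4 Applications

### 4.1 Fast Rates in Min-Max Games

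Let $N=2$ and $f_1=-f_2=f$, with $f$ convex-concave. This is the setting of Corollary 2 of Xie et al. [2024], with smoothness replaced by a known Lipschitz bound. If Algorithm 2 is entered at step $k_0=\mathrm{poly}(d)$ from an accurate starting point, its total gap is only $O(GD)$. A low-regret initial phase of length $\mathrm{poly}(d)$ therefore gives the following result.

**Corollary 1.** *For $d\ge2$, there are deterministic uncoupled dynamics such that, in every min-max game satisfying Assumptions 1–2 and for every $T$,*
$$\max_i\mathrm{Reg}_{T,i}\le C\,GD\sqrt d\ln d,\qquad \mathrm{Gap}\Big(\frac1T\sum_{t=1}^Tz_t\Big)\le\frac{C\,GD\sqrt d\ln d}{T}.$$

By Theorem 4(a), the regret bound is optimal up to the factor $\ln d$.

### 4.2 Protection against Adversarial Opponents

Algorithm 2 assumes that everyone follows it. It can be made a no-regret algorithm while keeping the total gap finite, at the cost of a slower last-iterate rate.

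**Corollary 2.** *There are deterministic uncoupled dynamics with the following properties.*

*(a) If all players follow them and Assumptions 1–2 hold, then $\sum_{t=1}^\infty\mathrm{Gap}(z_t)\le(CNd)^{2N}GD$ and $\mathrm{Gap}(z_t)=\tilde O(1/\sqrt t)$.*

*(b) A player who follows them has static regret at most $GD\big(65\sqrt T+(CNd)^{2N}\big)$ against any sequence of convex losses with subgradients bounded by $G$.*

## 5 Conclusion

In finite dimension, monotonicity and Lipschitz continuity suffice for constant dynamic regret and nearly optimal last-iterate convergence. Our dynamics rely on a common clock and on exact, repeatable feedback, and we have not optimized their running time.

Three questions remain open. Can the dependence on $N$ be made polynomial? Can the $\tilde O(1/t)$ rate be combined with $O(\sqrt T)$ adversarial regret? Is constant static regret possible in nonsmooth games that are not monotone?

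## A Related Work

### A.1 Gradient Variation and Learning in Games

Gradient-variation bounds have been developed under global smoothness [Chiang et al., 2012; Yu and Zhao, 2026], generalized smoothness [Xie et al., 2024] and Hölder smoothness [Zhao et al., 2025]. Rudomanov et al. [2026] study the oracle complexity of monotone problems with $(L_0,L_1)$-Lipschitz operators.

Static regret in self-play is $O(\log T)$ in smooth convex games [Farina et al., 2022]. It is constant in smooth variationally stable games [Hsieh et al., 2021] and in finite games [Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026]. The closest work on dynamic regret is Cai and Zheng [2023]. In matrix games, the linear convergence proved by Wei et al. [2021] gives a finite total gap, but with a constant that depends on a condition number of the game.

### A.2 Cutting Planes and Proximal Methods

Horizon-free bounds for a single decision maker appear in Gollapudi et al. [2021], Cai et al. [2026], Gupta et al. [2026] and Sakaue [2026].

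Several of our ingredients are classical. The iteration (2) is an instance of the anchored proximal method [Halpern, 1967; Kamimura and Takahashi, 2000]. The proof of Theorem 1 adapts the standard argument that proximal displacements decrease [Brézis and Lions, 1978], and keeps its remainder term. The first half of Lemma 2 is the certificate argument of Nemirovski et al. [2010], and the second half is a greedy expansion in the spirit of Rényi [1957]. Nesting an inner solver inside a cutting-plane method is a known approach to min-max problems [e.g., Gladin et al., 2021]. Theorem 4(a) is the construction of Nemirovski and Yudin [1983].

## B Omitted Details for Section 2

### B.1 Proof of Lemma 1

*Monotonicity.* Let $a\in A(q)$ and $a'\in A(q')$. Using $u=(q+q')/2$ in (1) gives $\langle F(u)-a,q'-q\rangle\ge0$ and $\langle F(u)-a',q-q'\rangle\ge0$. Their sum is $\langle a'-a,q'-q\rangle\ge0$.

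*Maximality.* Since $F$ is monotone, $F(u)+\nu\in A(u)$ for every $u\in\mathcal Z$ and every $\nu$ in the normal cone of $\mathcal Z$ at $u$. Suppose $(q,a)$ is monotonically related to the graph of $A$. If $q\notin\mathcal Z$, take $u=\Pi_{\mathcal Z}[q]$ and $\nu=s(q-u)$. Then $\langle F(u)+\nu-a,u-q\rangle<0$ for large $s$, a contradiction. So $q\in\mathcal Z$, and taking $\nu=0$ shows that $a\in A(q)$.

*Subgradients.* Let $a\in A(q)$, $x\in\mathcal X_i$ and $s\in(0,1)$, and put $u=(q_i+s(x-q_i),q_{-i})$. By (1), $\langle F_i(u),x-q_i\rangle\ge\langle a_i,x-q_i\rangle$. Therefore
$$f_i(x,q_{-i})\ge f_i(u)+(1-s)\langle F_i(u),x-q_i\rangle\ge f_i(u)+(1-s)\langle a_i,x-q_i\rangle .$$
Letting $s\to0$ shows that $a_i$ is a subgradient. Summing over players gives $\mathrm{Gap}(q)\le\max_{u\in\mathcal Z}\langle a,q-u\rangle\le\|a\|$.

Finally, each of the $N$ terms of $\mathrm{Gap}$ is a difference of two $1$-Lipschitz functions. ∎

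### B.2 Proof of Theorem 1

Let $v_k=q_k-q_{k-1}$. By (2), $a_k=-k^{-6}(v_k+\frac8kq_k)$ belongs to $A(q_k)$, so $\langle a_{k+1}-a_k,v_{k+1}\rangle\ge0$. Multiply by $k^6$, substitute $q_k=q_{k+1}-v_{k+1}$, and write $\gamma=(\frac k{k+1})^6$. This gives
$$\Big(\gamma+\frac8k\Big)\|v_{k+1}\|^2\le\langle v_k,v_{k+1}\rangle+8\Big(\frac1k-\frac{\gamma}{k+1}\Big)\langle q_{k+1},v_{k+1}\rangle .$$
Since $1-6/k\le\gamma\le1$, we have $0\le\frac1k-\frac\gamma{k+1}\le\frac7{k(k+1)}$. Also $\|q_{k+1}\|\le1$. Hence
$$\frac{k+2}{k}\|v_{k+1}\|^2\le\langle v_k,v_{k+1}\rangle+\frac{56}{k(k+1)}\|v_{k+1}\|.\tag{5}$$

If $\|v_k\|\le56/k$, then (5) gives
$$\frac{k+2}{k}\|v_{k+1}\|\le\frac{56}{k}+\frac{56}{k(k+1)}=\frac{56(k+2)}{k(k+1)},$$
so $\|v_{k+1}\|\le56/(k+1)$. The first claim follows by induction from $v_{k_0}=q_{k_0}$. The second follows from $\omega_{k_0}\le1/k_0$ and $\omega_k\le\|v_k\|+\|v_{k-1}\|$.

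By (5) and the first claim, $\|v_{k+1}\|^2-\langle v_k,v_{k+1}\rangle\le\frac{56^2}{k(k+1)^2}\le\frac{56^2}2\big(\frac1{k^2}-\frac1{(k+1)^2}\big)$. Thus
$$\omega_{k+1}^2=\|v_{k+1}-v_k\|^2\le\|v_k\|^2-\|v_{k+1}\|^2+56^2\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big).$$
Summing over $k\ge K$ gives $\sum_{l>K}\omega_l^2\le2\cdot56^2/K^2\le(80/K)^2$. The last claim follows from the Cauchy–Schwarz inequality. ∎

## C Omitted Details for Section 3

### C.1 Proof of Lemma 2

Let $\alpha=\theta/30$, $m=n/2$ and $\beta=1/(d+2)$. Define
$$w_1=(1-\beta)^m,\qquad w_2=\dots=w_m=0,\qquad w_{m+j}=\beta(1-\beta)^{j-1}\quad(1\le j\le m).$$
These weights sum to one. Since $m\ge3d\ln(1/\alpha)\ge(d+2)\ln(1/\alpha)$, we have $w_1\le\alpha$.

*Finding a certificate.* Put $\mathcal K^1=\mathcal K$. For $j\le m$, query the centroid $c_j$ of $\mathcal K^j$ and set
$$\mathcal K^{j+1}=\{x\in\mathcal K^j:\langle h(c_j),x-c_j\rangle\le0\}.$$
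We claim that $\min_{j\le m}\langle h(c_j),c_j-x\rangle\le10\alpha$ for every $x\in\mathcal K$. This is clear if some $h(c_j)=0$. Otherwise, Lemma 6 gives
$$\mathrm{vol}(\mathcal K^{m+1})\le(1-1/e)^m\,\mathrm{vol}(\mathcal K)<\alpha^d\,\mathrm{vol}(\mathcal K)\le\mathrm{vol}\big(x+\alpha(\mathcal K-x)\big).$$
So some cut $j$ removes a point $x+\alpha(x'-x)$ with $x'\in\mathcal K$. For that cut, $\langle h(c_j),c_j-x\rangle<\alpha\langle h(c_j),x'-x\rangle\le10\alpha$, which proves the claim.

By the minimax theorem, there is a probability vector $\lambda$ with
$$\max_{x\in\mathcal K}\sum_{j\le m}\lambda_j\langle h(c_j),c_j-x\rangle\le10\alpha .$$
The sum depends only on the $\lambda$-average of the vectors $(h(c_j),\langle h(c_j),c_j\rangle)$, which have at most $d+1$ coordinates. By Carathéodory's theorem, we may take $\lambda$ with at most $d+2$ nonzero entries. The procedure computes such a $\lambda$ from its observations.

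*Realizing the certificate.* Give $c_l$ the budget $\lambda_l$. For $j=1,\dots,m$, repeat a query with the largest remaining budget and subtract $w_{m+j}$ from that budget. Before the subtraction, the remaining total $(1-\beta)^{j-1}$ is spread over at most $d+2$ points. The largest budget is therefore at least $w_{m+j}$, and no budget becomes negative.

The unspent total is $w_1\le\alpha$. So the $w$-weighted distribution of the $n$ queries is obtained from $\lambda$ by moving mass at most $\alpha$. Since $|\langle h(c),c-x\rangle|\le10$, the final bound is $10\alpha+20\alpha=\theta$. ∎

### C.2 Proof of Lemma 3

Index the rounds by $s=(s_1,\dots,s_N)\in[n]^N$ in lexicographic order, and let $W_s=\prod_iw_{s_i}$. Player $i$ restarts the procedure of Lemma 2 on $\mathcal K_i$ for each prefix $(s_1,\dots,s_{i-1})$. She holds her $s_i$-th query throughout the block of rounds with prefix $(s_1,\dots,s_i)$. As the answer to that query, she uses
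$$\sum_{s_{i+1},\dots,s_N}w_{s_{i+1}}\cdots w_{s_N}\,H_i(u^s),\tag{6}$$
which has norm at most $10$.

During such a block, players $1,\dots,i$ hold still, and the others run deterministic procedures from scratch. Since $H$ is a fixed map, the entire block is determined by the actions of players $1,\dots,i$. For a fixed prefix $(s_1,\dots,s_{i-1})$, the answer (6) is therefore a function of player $i$'s query alone. Lemma 2 applies and gives
$$\sum_{s_i,\dots,s_N}w_{s_i}\cdots w_{s_N}\langle H_i(u^s),u_i^s-x\rangle\le\theta\qquad\text{for all }x\in\mathcal K_i .$$
Averaging over prefixes proves (4). ∎

### C.3 Proof of Theorem 2

We first prove two facts about an arbitrary call to Solve.

Since $-\sigma(q^\circ-c)\in A(q^\circ)$, definition (1) gives $\langle H(u),u-q^\circ\rangle\ge\sigma\|u-q^\circ\|^2$ for all $u\in\mathcal Z$. By Jensen's inequality,
$$\sigma\|\bar u-q^\circ\|^2\le\sum_iR_i(q_i^\circ).\tag{7}$$

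Next, $H$ is monotone, so
$$\sum_iR_i(\bar u_i)=\sum_sW_s\langle H(u^s),u^s-\bar u\rangle\ge\sum_sW_s\langle H(\bar u),u^s-\bar u\rangle=0 .$$
Each term on the left is at most $\theta$ by (4), and hence $R_i(\bar u_i)\ge-(N-1)\theta$. Suppose player $i$ is content, and let $x\in\mathcal X_i$. Since $\rho_i\ge\varepsilon$, the point $\bar u_i+\frac\varepsilon2(x-\bar u_i)$ lies in $\mathcal K_i$. The function $R_i$ is affine, so $(1-\frac\varepsilon2)R_i(\bar u_i)+\frac\varepsilon2R_i(x)\le\theta$. Consequently,
$$\text{a content player has}\quad R_i(x)\le2N\theta/\varepsilon=\varepsilon^3/N\quad\text{for all }x\in\mathcal X_i.\tag{8}$$

Let $j\ge1$ be the first level at which $\ell:=2^j\varepsilon\ge2(\delta+\varepsilon)$. It satisfies $j\le J$ and $\ell<4(\delta+\varepsilon)$. Each player changes her radius at most once during this level. So one of its $N+1$ calls is followed by no change of radius.

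In that call, each player is content or has radius $\ell$. In the second case $q_i^\circ\in\mathcal K_i$, so $R_i(q_i^\circ)\le\theta\le\varepsilon^3/N$. Together with (7), (8) and $\sigma\ge\varepsilon$, this gives $\|\bar u-q^\circ\|\le\varepsilon$. It follows that $\|\bar u_i-p_i\|\le\delta+\varepsilon\le\ell/2$, so the players with radius $\ell$ are content as well.

Everyone is now content. By determinism, all later calls repeat this one exactly, and no radius changes again. The output is therefore within $\varepsilon$ of $q^\circ$, and no radius ever exceeds $\ell$. Every played profile is within $\sqrt N\ell+\delta\le5\sqrt N(\delta+\varepsilon)$ of $q^\circ$. ∎

### C.4 Proof of Theorem 3

Until the last part of the proof, we allow any $k_0$ satisfying the hypothesis of Theorem 1. In step $k$ we have $\varepsilon_k\le\sigma_k\le9$ and $\frac k{k+8}\hat q_{k-1}\in\mathcal Z$, so $\|H\|\le10$. Theorem 2 applies with target $q_k^\circ=\mathcal P_k(\hat q_{k-1})$.

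*Tracking the ideal trajectory.* Let $e_k=\|\hat q_k-q_k\|$, which is zero for $k<k_0$. By (3) and Theorem 2, $e_k\le\frac k{k+8}e_{k-1}+\varepsilon_k$. Induction gives $e_k\le\frac1{(k+1)(k+2)}$, because
$$\frac{k}{k+3}\cdot\frac1{k(k+1)}+\frac1{(k+1)(k+2)(k+3)}=\frac1{(k+1)(k+2)} .$$
Projection is nonexpansive and $\|q_k^\circ-q_k\|\le e_{k-1}$. Hence
$$\|p_k-q_k^\circ\|\le\omega_k+3e_{k-1}+e_{k-2}\le\omega_k+5k^{-2}.$$
By Theorem 2, Lemma 1 and (3), every round $t$ of step $k$ satisfies
$$\mathrm{Gap}(z_t)\le9k^{-6}+10N^{3/2}(\omega_k+6k^{-2})\le70N^{3/2}(\omega_k+k^{-2}).\tag{9}$$

*Counting rounds.* The number $m_k$ of rounds in step $k$ is nondecreasing in $k$, and
$$m_k\le(Cd)^N\ln^{N+1}(2Nk)\le(CNd)^Nk^{1/4}.\tag{10}$$
The second inequality uses $\ln^{N+1}x\le(4N+4)^{N+1}x^{1/4}$ for $x\ge1$. Summing (9) over the ranges $2^jk_0<k\le2^{j+1}k_0$ and applying Theorem 1 gives
$$\sum_t\mathrm{Gap}(z_t)\le70N^{3/2}\Big(\frac{2m_{k_0}}{k_0}+81\sum_{j\ge0}\frac{m_{2^{j+1}k_0}}{\sqrt{2^jk_0}}\Big).\tag{11}$$

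*Conclusion.* Take $k_0=1$. By (10), the series in (11) is dominated by a geometric series, and the right-hand side is at most $(CNd)^N$. If round $t$ belongs to step $k$, then $k\le t\le km_k$. By (9) and $\omega_k\le168/k$,
$$\mathrm{Gap}(z_t)\le CN^{3/2}/k\le CN^{3/2}m_k/t .$$
The last-iterate bound now follows from (10). ∎

### C.5 Proof of Theorem 4

**Part (a).** Use the ball of radius $1/2$. In round $t\le d$, let $i_t$ be an unused coordinate on which the query has the largest absolute value, and let $\xi_t\in\{\pm1\}$ be its sign. Define $f(x)=\max_{l\le d}\xi_lx_{i_l}$, and let $F(x)$ be the gradient of the first maximizing piece.

At the $t$-th query, that piece is among the first $t$, so the answers can be generated online. Also $f(z_t)\ge0$ for $t\le d$, while $\min f\le-1/(2\sqrt d)$. The first $d$ rounds thus contribute at least $\sqrt d/2$, and later rounds contribute nonnegative amounts.

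**Part (b).** Suppose $\sum_t\tau_t<\infty$, and write points as $(s,y)\in[0,1]\times\mathbb B^4$. For $c\in[0,1]$, $\alpha\in[0,1/2]$ and a unit vector $e$, consider
$$f(s,y)=\max\{|s-c|,\ \alpha(1-\langle e,y\rangle)\}.\tag{12}$$
Its minimum is zero. The oracle returns the gradient of an active affine piece.

*Step 1: the method must move outward slowly.* Run the method on any function (12). Let $(s_t,y_t)$ be its queries and $P_t=\mathrm{conv}\{y_1,\dots,y_t\}$. The first $t$ answers are also valid for the $2$-Lipschitz convex function $f+\mathrm{dist}(y,P_t)$, so the method makes the same query $t+1$ on that function. Replacing $y_{t+1}$ by its projection onto $P_t$ lowers that function by at least $\frac12\mathrm{dist}(y_{t+1},P_t)$. Hence
$$\mathrm{dist}(y_{t+1},P_t)\le2\tau_{t+1}.\tag{13}$$

*Step 2: some cap is never reached.* Over all finite sequences of answers $\pm(1,0)$, the method makes only countably many queries. Choose $c$ different from all their first coordinates, and run the method on $|s-c|$. Then $s_t\ne c$ for all $t$.

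Let $\zeta$ be uniform on the unit sphere of $\mathbb R^4$, and put $M_t=\max_{l\le t}\langle\zeta,y_l\rangle$. Almost surely, $M_t<1$ for all $t$. If $M_{t+1}>M_t$, then $M_{t+1}=\langle\zeta,y_{t+1}\rangle$. So (13) gives
$$\ln\frac{1-M_t}{1-M_{t+1}}\le\frac{M_{t+1}-M_t}{1-M_{t+1}}\le\frac{2\tau_{t+1}}{1-\langle\zeta,y_{t+1}\rangle}.$$
By convexity in $y$ and rotational symmetry, every $y\in\mathbb B^4$ satisfies
$$\mathbb E\,\frac1{1-\langle\zeta,y\rangle}\le\frac2\pi\int_{-1}^1\frac{\sqrt{1-a^2}}{1-a}\,da=2 .$$
The sum over $t$ of the logarithms therefore has finite expectation. Consequently, there are a unit vector $e$ and $\kappa>0$ with $\langle e,y_t\rangle\le1-\kappa$ for all $t$.

*Step 3: hide the minimizer in that cap.* Choose $T$ with $2\sum_{t>T}\tau_t\le\kappa/2$, and choose $0<\alpha<\frac12\min_{t\le T}|s_t-c|$. The run on (12) with these $c,e,\alpha$ agrees with the run of Step 2 for $T$ rounds. By (13), it satisfies $\langle e,y_t\rangle\le1-\kappa/2$ forever. Thus $\tau_t\ge\alpha\kappa/2$ for all $t$, a contradiction. ∎

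## D Omitted Details for Section 4

### D.1 Proof of Corollary 1

The initial phase uses the following lemma. It combines centroid play for log-concave weights [Paes Leme et al., 2022], an optimistic second-order correction [Steinhardt and Liang, 2014], the negative linearization term of Yan et al. [2024], and the function-value differences used by Xie et al. [2024].

**Lemma 4.** *In a min-max game, there are deterministic uncoupled dynamics with $\mathrm{Reg}_{T,i}\le C\sqrt d\ln(eT)$ for both players and all $T$.*

*Proof.* Both players use the same rule. We describe it for the first, writing $x_t=z_{t,1}$ and $g_t=F_1(z_t)$. Let $\eta=c\sqrt d$, where $c\in(0,1]$ is a sufficiently small absolute constant. Until the end of the proof, the constants $C$ and $O(\cdot)$ do not depend on $c$.

Let $\chi(s)=s^2$ for $|s|\le1/4$, and $\chi(s)=|s|/2-1/16$ otherwise. This function is convex and $\frac12$-Lipschitz, and $0\le\chi(s)\le s^2$. Define functions on $\mathcal X_1$ by $b_0=0$ and
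$$b_t(x)=\eta\langle g_t,x_t-x\rangle,\qquad\Delta_t=b_t-b_{t-1},\qquad S_t=\sum_{l=1}^t\big(b_l-\chi(\Delta_l)\big).$$
Let $\pi\propto e^{-d\|x\|^2/2}$ and $\mu_t\propto\pi e^{S_{t-1}+b_{t-1}}$ be probability densities on $\mathcal X_1$. The player chooses $x_t$ to be the mean of $\mu_t$. Write $\mathbb E_t$ for expectation under $\mu_t$, and let $\nu_t^2=\mathbb E_t[b_t^2+b_{t-1}^2]$.

*Stability.* By Lemma 7(a), $\mu_t$ has covariance at most $I/d$. So $\mathbb E_tb_t=0$ and $\mathbb E_tb_t^2\le c^2$. We show by induction that $\nu_t^2\le3c^2$, which holds for $t=1$.

Assume it for $t$, and put $Y=|b_t|+|b_{t-1}|$. By Lemma 7(b), $\Pr(Y>3\nu_ts)\le2e^{1-s}$ for $s\ge1$. For small $c$, it follows that
$$\mathbb E_t[Y^je^{6Y}]\le C\nu_t^j\qquad(j=2,3).\tag{14}$$
We have $\mu_{t+1}\propto\mu_te^{U}$ with $U=b_t+\Delta_t-\chi(\Delta_t)$ and $|U|\le3Y$. By (14), $\mathbb E_t(e^U-1)^2\le C\nu_t^2$, and so $\mathbb E_te^U\ge1/2$. Since
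$$x_{t+1}-x_t=\frac{\mathbb E_t[(x-x_t)(e^U-1)]}{\mathbb E_te^U},$$
the Cauchy–Schwarz inequality in each direction gives
$$\|x_{t+1}-x_t\|\le C\nu_t/\sqrt d.\tag{15}$$
Thus $\mathbb E_{t+1}b_t^2\le c^2+\eta^2\|x_{t+1}-x_t\|^2\le2c^2$ for small $c$, which completes the induction.

*Potential.* Let $Z_t=\int\pi e^{S_t}$, so that $Z_0=1$. For all real $s$, we have $e^{s-\chi(s)}=1+s-s^2/2+O(|s|^3e^{|s|})$. Put $m=\mathbb E_t\Delta_t=-\mathbb E_tb_{t-1}$. By (14),
$$\ln\mathbb E_te^{\Delta_t-\chi(\Delta_t)}=m-\tfrac12m^2-\tfrac12\mathbb E_t\Delta_t^2+O(\nu_t^3),$$
$$\ln\mathbb E_te^{-b_{t-1}}=m-\tfrac12m^2+\tfrac12\mathbb E_tb_{t-1}^2+O(\nu_t^3).$$
The difference of the left-hand sides is $\ln(Z_t/Z_{t-1})$. Since $\nu_t^2\le3\,\mathbb E_t[\Delta_t^2+b_{t-1}^2]$, we get $\ln(Z_t/Z_{t-1})\le-\nu_t^2/8$ for small $c$.

Fix $x\in\mathcal X_1$. The function $S_T$ is $2\eta T$-Lipschitz, and $\pi$ gives mass at least $e^{-d/2}T^{-d}$ to $x+(\mathcal X_1-x)/T$. Hence $\ln Z_T\ge S_T(x)-3d\ln(eT)$. With $V_1=\sum_{t\le T}\nu_t^2$, this yields
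$$S_T(x)+V_1/8\le3d\ln(eT).\tag{16}$$

*Regret.* Let $r_t=f(z_t)-f(x,z_{t,2})$. By convexity, $b_t(x)=\eta(r_t+B_t)$ with $B_t\ge0$. Set $r_0=B_0=0$. The properties of $\chi$ give
$$\chi(\Delta_t(x))\le\eta^2(r_t-r_{t-1})^2+\tfrac\eta2(B_t+B_{t-1}).$$
Therefore $S_T(x)\ge\eta\sum_tr_t-\eta^2\sum_t(r_t-r_{t-1})^2$. Here $|r_1|\le1$, and $|r_t-r_{t-1}|\le2\|z_t-z_{t-1}\|$ for $t\ge2$. Define $V_2$ in the same way for the second player. By (15) and (16), both players satisfy
$$\eta\,\mathrm{Reg}_{T,i}+V_i/8\le4d\ln(eT)+Cc^2(V_1+V_2).\tag{17}$$

Let $\bar z_T$ be the average played profile. By convexity and concavity,
$$\mathrm{Reg}_{T,1}+\mathrm{Reg}_{T,2}\ge T\,\mathrm{Gap}(\bar z_T)\ge0.\tag{18}$$
Adding (17) over both players therefore gives $V_1+V_2\le Cd\ln(eT)$ for small $c$. Substituting this into (17) proves the lemma. ∎

Now let $k_0=d^5$. Run Lemma 4 for $T_0=\lceil Cd^{41}\rceil$ rounds, so that (18) gives $\mathrm{Gap}(\bar z_{T_0})\le k_0^{-8}$. Each player translates her own coordinates so that $\bar z_{T_0}=0$. The players then start Algorithm 2 at step $k_0$.

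Write $q_{k_0}=(x,y)$. Then $a=-\sigma_{k_0}q_{k_0}$ belongs to $A(q_{k_0})$, and Lemma 1 gives
$$k_0^{-6}\|q_{k_0}\|^2\le\langle a,0-q_{k_0}\rangle\le f(0,y)-f(x,0)\le\mathrm{Gap}(0)\le k_0^{-8}.$$
So the hypothesis of Theorem 1 holds. By (10) and (11), all rounds after $T_0$ together have gap at most $Cd^2\ln^3(k_0)/\sqrt{k_0}\le C$.

At any time, each regret is therefore at most $C\sqrt d\ln(eT_0)+C\le C\sqrt d\ln d$. The bound for averaged play follows from (18). ∎

### D.2 Proof of Corollary 2

*The dynamics.* Execute round $s$ of Algorithm 2, with $k_0=1$, at time $s^2$. Call all other times *idle*. With $M_k=m_1+\dots+m_k$, assign the times $M_{k-1}^2<t\le M_k^2$ to step $k$. There are at most $2km_k^2$ of them. At such a time, put $\bar q_t=\hat q_{k-1}$ and $\gamma_t=k^{-3}$. By (10),
$$\Lambda:=\sum_t\gamma_t\le\sum_k2m_k^2k^{-2}\le(CNd)^{2N}.$$

Each player also runs projected gradient descent $y_{t,i}$ with step size $1/\sqrt t$. It is fed $F_i(z_t)$ at idle times and zero at other times. At an idle time, the players play
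$$z_t=(1-\gamma_t)\bar q_t+\gamma_ty_t .$$

Finally, player $i$ monitors her linearized regret $\max_x\sum_{l\le t}\langle F_i(z_l),z_{l,i}-x\rangle$. If it ever exceeds $63\sqrt t+(C_1Nd)^{2N}$, where $C_1$ is a large absolute constant, she switches permanently to a fresh run of online gradient descent. Part (b) follows at once from this rule and Lemma 8.

*Convergence when nobody switches.* By (2) and Theorem 2, $\bar q_t$ is within $k^{-6}$ of a point $q$ for which $A(q)$ contains a vector of norm at most $Ck^{-6}$. For $k=1$ this is trivial. By Lemma 1 and (1), every idle time satisfies
$$\mathrm{Gap}(z_t)\le CN\gamma_t,\qquad \langle F(z_t),\bar q_t-y_t\rangle=\gamma_t^{-1}\langle F(z_t),\bar q_t-z_t\rangle\le C\gamma_t.\tag{19}$$
Idle times thus add at most $CN\Lambda$ to the total gap of Theorem 3. Every time $t$ in step $k$ has $k\le t\le(km_k)^2$ and gap at most $CN^{3/2}/k$. This gives the rate $\tilde O(1/\sqrt t)$.

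*Nobody switches in self-play.* Suppose nobody has switched before time $T$, and let $\sum'$ denote a sum over idle times up to $T$. The point $\bar q_t$ changes only after the times $M_k^2$, and then by at most $56/k+e_k+e_{k-1}\le58/k$.

Apply Lemma 8 jointly to all players other than $i$, with comparators $\bar q_{t,-i}$. Since $M_k/k\le m_k$,
$$\sum\nolimits'\langle F_{-i}(z_t),y_{t,-i}-\bar q_{t,-i}\rangle\le\tfrac32\sqrt T+58\sum_{k:\,M_k^2<T}\frac{M_k}{k}\le60\sqrt T .$$
Adding the second inequality of (19) gives
$$\sum\nolimits'\langle F_i(z_t),\bar q_{t,i}-y_{t,i}\rangle\le60\sqrt T+C\Lambda .$$
We also have $\|z_t-\bar q_t\|\le\gamma_t$ at idle times, and Lemma 8 gives $\sum'\langle F_i(z_t),y_{t,i}-x\rangle\le\frac32\sqrt T$ for every $x\in\mathcal X_i$. The non-idle times contribute at most $\sqrt T$.

The linearized regret of player $i$ is therefore at most $63\sqrt T+C\Lambda$, which is below the threshold when $C_1$ is large. By induction, nobody ever switches, and part (a) follows. ∎

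## E Supporting Lemmas

**Lemma 5** [Minty, 1962]. *If $A$ is maximal monotone on a Euclidean space and $\lambda>0$, then $(I+\lambda A)^{-1}$ is single-valued, everywhere defined and nonexpansive.*

**Lemma 6** [Grünbaum, 1960]. *A half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.*

**Lemma 7.** *(a)* [Brascamp and Lieb, 1976] *A density on a convex body proportional to $e^{-d\|x\|^2/2-V(x)}$, with $V$ convex, has covariance at most $I/d$.*

*(b)* [Lovász and Vempala, 2007] *A real log-concave random variable $X$ with standard deviation $\sigma$ satisfies $\Pr(|X-\mathbb EX|>s\sigma)\le e^{1-s}$ for all $s\ge1$.*

**Lemma 8** [cf. Zinkevich, 2003]. *On a compact convex set of diameter at most $1$, let $y_{t+1}=\Pi[y_t-g_t/\sqrt t]$ with $\|g_t\|\le1$. For any points $u_t$ of the set,*
$$\sum_{t\le T}\langle g_t,y_t-u_t\rangle\le\tfrac32\sqrt T+\sum_{t<T}\sqrt t\,\|u_{t+1}-u_t\| .$$

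*Proof.* Nonexpansiveness of the projection gives
$$\langle g_t,y_t-u_t\rangle\le\frac{\sqrt t}2\big(\|y_t-u_t\|^2-\|y_{t+1}-u_t\|^2\big)+\frac1{2\sqrt t}.$$
Use $\|y_{t+1}-u_{t+1}\|^2-\|y_{t+1}-u_t\|^2\le2\|u_{t+1}-u_t\|$ and sum by parts. ∎
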